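\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for Latent Communities in Network Formation Models with Low-Rank Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when two latent communities in the homophily coefficient of a logistic network formation model can be found in the presence of unknown low-rank fixed effects. The fixed effects may depend on the communities, and $r$ of their factors may be weak. The answer depends on one number $\rho$, a weighted error of the best rank-$r$ approximation to the covariate matrix. If $\rho>1$, a polynomial-time procedure classifies the nodes better than chance. If $\rho<1$, there are fixed effects under which no procedure can do so. The same threshold governs robust tests for the existence of the communities. The expected degree may diverge arbitrarily slowly, and no restricted strong convexity is required, so distances between node characteristics are covered. For distance on a line, the degree needed grows like $r^{3}$.
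\end{abstract}

\section{Introduction}

People who are close in age, location or background are more likely to be linked, and the strength of this tendency can differ from one group to another. Ma, Su and Zhang (2020), henceforth MSZ, model this by a logistic link equation in which the coefficient of a pairwise covariate has a latent community structure. All other heterogeneity is collected in a low-rank matrix of fixed effects. They recover the communities exactly when the slopes stay apart, the degree is at least a large multiple of $\log n$, all factors are strong, and a restricted strong convexity condition holds. Both components of this model are latent, and the fixed effects are free to depend on the communities. One component can therefore imitate or mask the other. This raises two questions. How much of the community signal survives the fixed effects? Can all that survives be used by a researcher who does not know the fixed effects?

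We answer both questions for two communities. Let $W$ be the covariate matrix and $P$ the matrix of link probabilities. Let $2\delta_n$ be the gap between the average within-community slope and the between-community slope. If the fixed effects have at most $r$ weak factors, the signal that survives is
\begin{equation}\label{eq:rho}
\rho_n(r)=\delta_n^2\min_{L=L^\top,\ \mathrm{rank}(L)\le r}\lambda_{\max}\Big(\big\{P_{ij}(W_{ij}-L_{ij})^2\big\}\Big),
\end{equation}
and the threshold is $\rho_n(r)=1$. Above it, one polynomial-time procedure has a nonvanishing correlation with the memberships, whatever the fixed effects are. Below it, a vanishing rank-$r$ change of the fixed effects makes every estimator asymptotically uncorrelated with them. In particular, not knowing the strong factors does not move the threshold, while weak factors can move it a long way. For distance on a circle, three weak factors raise the degree needed by a factor of about $276$.

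The procedure has three main steps. A nuclear norm regularized regression first removes the strong factors. Its error is as large as the community signal and cannot be neglected. The nodes are then divided into a bounded number of observable cells. Either the estimated factors are already informative about the memberships within some cell, or the part of the error that competes with the signal has rank at most $r$. Averaging over cells does not raise this rank, and it leaves only finitely many unknown numbers. The last step searches over these numbers and applies a weighted spectral method for each choice.

The paper is related to three strands of literature. First, it builds on work on network and panel models with fixed effects, including Graham (2017), Ma, Ma and Yuan (2020) and Zeleneev (2026). MSZ, following Chernozhukov, Hansen, Liao and Zhu (2018), separate heterogeneous slopes from fixed effects through restricted strong convexity. They justify it for covariates with idiosyncratic pair-level noise. We observe in Section \ref{sec:model} that it fails for Euclidean distances once the degree grows faster than $\log n$. Armstrong, Weidner and Zeleneev (2022) study the effect of weak factors on a common slope in linear panels. Here we find their exact effect on the recovery of a latent structure.

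Second, the paper extends the theory of the Kesten--Stigum threshold. For the two-community stochastic block model, the threshold was predicted by Decelle, Krzakala, Moore and Zdeborov\'a (2011) and proved by Massouli\'e (2014) and Mossel, Neeman and Sly (2015, 2018). Heimlicher, Lelarge and Massouli\'e (2012) and Stephan and Massouli\'e (2020) treat labelled edges. The closest results concern Gaussian matrices with a known variance profile, where the threshold is a Perron eigenvalue; see Guionnet, Ko, Krzakala and Zdeborov\'a (2022), Pak, Ko and Krzakala (2023), Mergny, Ko and Krzakala (2024) and De and Kunisky (2025). They correspond to \eqref{eq:rho} with $r=0$ and no nuisance parameter. Mohanty, Raghavendra and Wu (2024) retain the classical threshold when a small multiple of $n$ links is corrupted. Moitra, Perry and Wein (2016) show that a monotone adversary moves it. Our least favourable fixed effects alter on the order of $n\sqrt d$ links when the degree is $d$, and we compute the new threshold exactly.

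Last, the spectral step uses the Bethe Hessian of Saade, Krzakala and Zdeborov\'a (2014); see Stephan and Zhu (2024) and Dong and McKenzie (2026) for block models. We take the weighted Ihara--Bass argument from Watanabe and Fukumizu (2009) and Fan and Montanari (2017), and the path counting from Benaych-Georges, Bordenave and Knowles (2020). Test vectors built from paths, and randomized rounding, appear in Mohanty, Raghavendra and Wu (2024). We prove the versions that we need, which allow an arbitrary variance profile and an arbitrary mean of bounded Frobenius norm.

Section \ref{sec:model} sets up the model and Section \ref{sec:alg} describes the procedure. Section \ref{sec:main} establishes the threshold, Section \ref{sec:test} treats testing, and Section \ref{sec:ex} evaluates the threshold for three covariates. Section \ref{sec:concl} concludes. The appendices contain the proofs.

\emph{Notation.} We abbreviate ``with probability approaching one'' to w.p.a.1. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$, and $\langle A,B\rangle=\tr(A^\top B)$. Entrywise products and powers are $A\odot B$ and $A^{\odot k}$. The set of symmetric $n\times n$ matrices of rank at most $r$ is $\cR_r$. For symmetric $A$, $\sigma_k(A)$ is the $k$th largest singular value, $[A]_k$ is a best approximation in $\cR_k$, and $A_+$ is the spectral positive part. The matrix $A_S$ equals $A$ on $S\times S$ and zero elsewhere. The vector of ones is $\iota$, $\Lambda$ is the logistic distribution function, and $\mathrm{clip}_a$ is the projection on $[-a,a]$.

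\section{The Model and Basic Assumptions}\label{sec:model}

\subsection{The Model}

We observe a symmetric covariate matrix $W$ and an undirected network $Y$ with $Y_{ii}=0$ and
\begin{equation}\label{eq:model}
Y_{ij}=\mathbf 1\{\varepsilon_{ij}\le\log\zeta_n+\Gamma_{ij}\},\quad i<j,\qquad \Gamma=\Theta_0+W\odot\Theta_1 .
\end{equation}
The $\varepsilon_{ij}$ are independent standard logistic variables, and $\Theta_0$ is the matrix of fixed effects. The memberships $z\in\{-1,1\}^n$ enter through the slopes
\[
\Theta_{1,ij}=b+\gamma_n(z_i+z_j)+\delta_nz_iz_j .
\]
This parametrizes a general symmetric $2\times2$ matrix $B$ of slopes, with $\delta_n=(B_{11}+B_{22}-2B_{12})/4$. Put $Z=\diag(z)$, $d=n\zeta_n$ and $P_{ij}=\Lambda(\log\zeta_n+\Gamma_{ij})$ for all $i,j$. Unless stated otherwise, $W$, $\Theta_0$ and $z$ are arbitrary deterministic sequences. No independence among them is assumed.

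\subsection{Basic Assumptions}

\begin{ass}\label{a:basic}
There are constants $K,M\ge1$ such that the following hold.
\begin{enumerate}
\item $\zeta_n\to0$ and $d\to\infty$.
\item $\Theta_0\in\cR_K$, and $\|W\|_{\max}$, $\|\Theta_0\|_{\max}$, $|b|$, $\sqrt d|\gamma_n|$ and $\sqrt d|\delta_n|$ are at most $M$.
\item $\|W-L\|_F\ge n/M$ for all $L\in\cR_{2K}$.
\end{enumerate}
\end{ass}

Expected degrees are of order $d$, which may grow at any rate below $n$. Part 3 is the usual non-collinearity condition that identifies a common slope (Moon and Weidner, 2015). It implies that $\rho_n(r)\asymp d\delta_n^2$ for $r\le K$. The scaling of $\delta_n$ in part 2 is therefore the one at which the transition occurs. MSZ work with $d\delta_n^2\gtrsim\log n$.

\begin{ass}\label{a:weak}
For some $r\in\{0,\dots,K\}$ and some $\omega_n\to\infty$, at most $r$ nonzero eigenvalues of $\Theta_0$ have modulus below $\omega_nn/\sqrt d$.
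\end{ass}

We call these the weak factors. MSZ assume that all nonzero eigenvalues are of order $n$, which gives $r=0$. The choice $r=K$ imposes no restriction. The procedure does not need to know $r$.

We do not impose the restricted strong convexity condition of MSZ (their Assumption 4), because it fails for $W_{ij}=\|X_i-X_j\|$ with bounded $X_i\in\mathbb R^p$. Such a matrix has zero trace and at most one positive eigenvalue (Schoenberg, 1937), so $\|W\|_*=O(n)$. Under their assumptions, the pair $(\Delta_0,\Delta_1)=(-W\odot\Theta_1,\Theta_1)$ then belongs to their restricted cone for a large enough cone constant. It satisfies $\Delta_0+W\odot\Delta_1=0$ and $\|\Delta_1\|_F\asymp n$. This contradicts the condition whenever $d/\log n\to\infty$.

\section{The Estimation Algorithm}\label{sec:alg}

The inputs are $Y$, $W$, $\zeta_n$, the bounds $K$ and $M$, and a margin $\epsilon\in(0,1)$. The tuning constants $C_\lambda,\eta,h,R'$ depend only on $(\epsilon,K,M)$ and are chosen in Appendix \ref{app:main}.

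\subsection{Split-Sample Low-Rank Estimation}

Assign each pair $i<j$ independently to one of three subsamples, with probabilities $q_1=q_3=\epsilon/20$ and $q_2=1-\epsilon/10$. Let $m^{(k)}$ be the symmetric indicator matrix of subsample $k$, with zero diagonal. The third subsample is used only for testing. Define
\[
\mathcal L(A)=\sum_{i,j}\big[\log(1+\zeta_ne^{A_{ij}})-q_1^{-1}m^{(1)}_{ij}Y_{ij}A_{ij}\big],\qquad\lambda_n=C_\lambda\sqrt d .
\]
For each $b'\in d^{-1/2}\mathbb Z\cap[-M,M]$, solve the convex program
\[
\widetilde\Theta(b')=\argmin_{\Theta=\Theta^\top,\ \|\Theta\|_{\max}\le M}\ \mathcal L(\Theta+b'W)+\lambda_n\|\Theta\|_* .
\]
Let $\hat b$ minimize $\Phi(\widetilde\Theta(b'),b')$ over the grid, where
\[
\Phi(\Theta,b')=\mathcal L(\Theta+b'W)+\lambda_n\|\Theta-[\Theta]_K\|_* .
\]
Put $\widehat\Theta=[\widetilde\Theta(\hat b)]_K$, $\widehat\Gamma=\widehat\Theta+\hat bW$ and $\widehat P_{ij}=\Lambda(\log\zeta_n+\mathrm{clip}_{(M+1)^2}\widehat\Gamma_{ij})$. Let $Q$ be the projector on the orthogonal complement of $\iota$ and the columns of $\widehat\Theta$.

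\subsection{Cells}

Consider a partition of the nodes into cells, and write $c(i)$ for the cell of $i$. Let $\Pi$ be the orthogonal projector on vectors that are constant on cells. Then $\bar A=\Pi A\Pi$ averages $A$ over pairs of cells, and we call $A$ cell-constant if $A=\bar A$. By Lemma \ref{l:cells}, we can compute a partition into at most $J$ cells, with $J$ independent of $n$, such that
\begin{equation}\label{eq:cells}
\|A-\bar A\|\le\eta n\quad\text{for }A=\zeta_n^{-1}\widehat P\odot W^{\odot k},\ k=0,1,2 .
\end{equation}

\subsection{Weighted Spectral Estimation}

For a symmetric matrix $A$, define
\begin{equation}\label{eq:Sigma}
\widehat D=\diag(A^{\odot2}\iota),\quad N=(I+\widehat D)^{-1/2},\quad
\Sigma(A)=N\big[(NAN-(1+d^{-1/4})I)_+\big]^2N .
\end{equation}
Thus $\Sigma(A)$ collects the negative directions of the Bethe Hessian $I+\widehat D-A$. Let $\mathcal T$ be the set of weight matrices
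\[
T_{ij}=\alpha_{c(i)c(j)}W_{ij}+\alpha'_{c(i)c(j)},
\]
where $\alpha$ and $\alpha'$ are symmetric arrays with entries in $h\mathbb Z\cap[-1/h,1/h]$. Compute
\[
A_T=\frac{m^{(2)}\odot T\odot(Y-\widehat P)}{\sqrt d},\qquad
\widehat\Sigma=(I-Q)+\sum_{T\in\mathcal T}\ \sum_{x\in h\mathbb Z\cap[1,1/h]}\frac{\Sigma(A_T/x)}{1+\tr\Sigma(A_T/x)} .
\]

\subsection{Classification}

Obtain $\widetilde\Sigma$ from $\widehat\Sigma$ by setting to zero the entries with $c(i)\ne c(j)$. Draw $y\sim\mathcal N(0,n\widetilde\Sigma)$. Given $y$, draw independent signs $\hat z_i$ with means $\mathrm{clip}_1(y_i/R')$.

The procedure solves $O(\sqrt d)$ convex programs and computes $O(\sqrt d)$ eigendecompositions, so it runs in polynomial time. The size of $\mathcal T$ is bounded in $n$ but very large. The procedure is designed to attain the threshold, and we make no claim about its finite-sample performance.

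\section{The Threshold for Recovery}\label{sec:main}

\subsection{Recovery above the Threshold}

We first record the accuracy of the preliminary estimates.

\begin{prop}\label{p:pilot}
Under Assumption \ref{a:basic}, there is a constant $C_1=C_1(\epsilon,K,M)$ such that w.p.a.1
\[
\|\widehat\Theta-\Theta_0\|_F+n|\hat b-b|\le C_1n/\sqrt d .
\]
The same holds for every symmetric $\Gamma$ in \eqref{eq:model} with $\|\Gamma-\Theta_0-bW\|_{\max}\le3M^2/\sqrt d$.
\end{prop}

This bound has the same order as the signal $\|\delta_nZWZ\|_F$, and $C_1$ is large. The next theorem shows that $C_1$ nevertheless has no effect on the threshold.

\begin{thm}\label{t:upper}
Let Assumptions \ref{a:basic} and \ref{a:weak} hold, and let $\liminf_n\rho_n(r)\ge1+\epsilon$. There is a constant $c_*=c_*(\epsilon,K,M)>0$ such that
\[
\liminf_n\Pb\big(|\hat z^\top z|\ge c_*n\big)\ge1-\epsilon .
\]
\end{thm}

On this event, at least a fraction $(1+c_*)/2$ of the nodes is classified correctly, up to a swap of the two labels.

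\subsection{Impossibility below the Threshold}

Fix a baseline $\Theta^\circ\in\cR_{K-r}$ with $\|\Theta^\circ\|_{\max}\le M/2$. Let $\rho_n^\circ(r)$ be \eqref{eq:rho} with $P_{ij}$ replaced by $P^\circ_{ij}=\Lambda(\log\zeta_n+\Theta^\circ_{ij}+bW_{ij})$.

\begin{thm}\label{t:lower}
Let $\zeta_n,W,b,\delta_n$ satisfy Assumptions \ref{a:basic}.1 and \ref{a:basic}.2, let $\gamma_n=0$, and let $\limsup_n\rho^\circ_n(r)<1$. There are matrices $L_n\in\cR_r$ with $\sup_n\|L_n\|_{\max}<\infty$ and the following property. If $z$ is uniform on $\{-1,1\}^n$ and
\begin{equation}\label{eq:lf}
\Theta_0=\Theta^\circ-d^{-1/2}ZL_nZ,
\end{equation}
then $\E(\check z^\top z/n)^2\to0$ for every estimator $\check z\in\{-1,1\}^n$. The estimator may use $\Theta^\circ$, $b$, $\delta_n$ and $L_n$.
\end{thm}

The two theorems combine into a local minimax statement. Let $\mathcal P_n(r)$ contain all triples $(z,\gamma_n,\Theta_0)$ with $\sqrt d|\gamma_n|\le M$, $\Theta_0-\Theta^\circ\in\cR_r$ and $\|\Theta_0-\Theta^\circ\|_{\max}\le d^{-1/4}$.

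\begin{cor}\label{c:minimax}
Let $\zeta_n,W,b,\delta_n$ satisfy Assumption \ref{a:basic}, let the nonzero eigenvalues of $\Theta^\circ$ be of order $n$, and let $\rho_n^\circ(r)\to\rho$. Then
\[
\sup_{\check z}\ \inf_{\mathcal P_n(r)}\ \E|\check z^\top z|/n
\]
tends to zero if $\rho<1$. If $\rho>1$, it is bounded away from zero for large $n$, even when the supremum is restricted to polynomial-time estimators.
\end{cor}

Three remarks follow. First, for $r=0$ the lower bound applies to an oracle who knows the fixed effects. Not knowing strong factors thus costs nothing at the threshold, however slowly the degree grows.

Second, the $r$ factors in \eqref{eq:lf} vanish uniformly, yet they remove a rank-$r$ part of the covariate from the signal. Theorem \ref{t:upper} shows that no $r$ weak factors can do more harm to the threshold. This includes factors driven by other unobserved traits and factors concentrated on a few nodes.

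Third, there is no gap between the statistical and the computational threshold, although the minimization in \eqref{eq:rho} is not convex.

\section{Testing for Latent Communities}\label{sec:test}

A partition returned by the algorithm could reflect the fixed effects alone. We therefore test the hypothesis of a common slope,
\[
H_0:\quad\|\Gamma-\Theta_0-bW\|_{\max}\le d^{-3/4}\ \text{ for some $(\Theta_0,b)$ as in Assumption \ref{a:basic}.2}.
\]
The hypothesis allows communities in the fixed effects. It also allows an approximation error of smaller order than the effect under study, so that a rejection cannot rest on exact linearity in $W$. Our impossibility result for tests uses this allowance.

\begin{ass}\label{a:rich}
For each $a>0$ there is $\phi(a)>0$ such that, for large $n$, $\sigma_{4K+1}(W_S)\ge\phi(a)n$ for all $S$ with $|S|\ge an$.
\end{ass}

\begin{lem}\label{l:dist}
Let $W_{ij}=\|X_i-X_j\|$, where the $X_i\in\mathbb R^p$ are i.i.d.\ from a bounded distribution without atoms. For every $K$, Assumption \ref{a:rich} holds almost surely. So does Assumption \ref{a:basic}.3, for large $M$ and $n$.
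\end{lem}

To construct the test, apply Lemma \ref{l:cells} to $W$ alone. This gives $J'$ cells, with projector $\Pi_0$, such that $\|W-\Pi_0W\Pi_0\|\le\eta'n$. Let $\Pi_1$ project on the cell-constant vectors that vanish on all cells with fewer than $\eta'n/J'$ nodes. Put
\[
X=\diag(\hat z-\Pi_0\hat z),\qquad
\widehat E_{ij}=\frac{\sqrt d\,m^{(3)}_{ij}(Y_{ij}-\widehat P_{ij})}{q_3\widehat P_{ij}},\qquad
\hat s=n^{-1}\sigma_{2K+1}(\Pi_1X\widehat EX\Pi_1).
\]
The test rejects when $\hat s>\sqrt{\eta'}$. Centering $\hat z$ removes the error in $\hat b$. Skipping $2K$ singular values removes the error in $\widehat\Theta$.

\begin{thm}\label{t:test}
Let $\zeta_n$ and $W$ satisfy Assumptions \ref{a:basic} and \ref{a:rich}, and let $\eta'$ be a sufficiently small constant depending on $(\epsilon,K,M,\phi)$.
\begin{enumerate}
\item The rejection probability tends to zero uniformly over $H_0$.
\item Let $z$ be uniform on $\{-1,1\}^n$, and let $\Theta_0$ be any function of $z$ such that the conditions of Theorem \ref{t:upper} hold uniformly in $z$. Then the rejection probability is at least $1-\epsilon-o(1)$.
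\item Under the conditions of Theorem \ref{t:lower}, every test with property 1 has power tending to zero against \eqref{eq:lf}.
\end{enumerate}
\end{thm}

\section{The Threshold for Three Covariates}\label{sec:ex}

Take $\Theta^\circ=0$ and $b=0$. The threshold is then $d\delta_n^2=1/\tau_r$, where $\tau_r=n^{-1}\min_{L\in\cR_r}\|(W-L)^{\odot2}\|$. Since $\|A\|\ge\iota^\top A\iota/n$, the Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\tau_r\ge n^{-2}\sum_{k>r}\sigma_k(W)^2 .
\end{equation}
Equality holds if the rows of $W-[W]_r$ have equal length.

\begin{ex}[Idiosyncratic covariate]
Let the $W_{ij}$, $i<j$, be bounded and i.i.d. Then $\tau_0\to\E W_{12}^2$ in probability. For every $r\ge1$, $\tau_r\to\mathrm{Var}(W_{12})$: take $L=(\E W_{12})\iota\iota^\top$ for the upper bound, and use \eqref{eq:EY} with $\sigma_2(W)=O_p(\sqrt n)$ for the lower bound. Weak factors beyond the first do no harm.
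\end{ex}

\begin{ex}[Distance on a circle]
Let $W_{ij}$ be the arc distance between equally spaced points on a circle of length one. The limiting nonzero eigenvalues of $W/n$ are $1/4$ and, twice for each odd $k\ge1$, $-1/(\pi k)^2$. For $r=0$ and for odd $r$, the residual $W-[W]_r$ is circulant, so \eqref{eq:EY} is an equality. Hence
\[
\tau_0\to\frac1{12},\qquad\tau_{2m+1}\to\frac2{\pi^4}\sum_{k>2m,\ k\text{ odd}}k^{-4}.
\]
The critical values of $d\delta_n^2$ for $r=0,1,3$ are $12$, $48$ and $(1/48-2/\pi^4)^{-1}\approx3318$.
\end{ex}

\begin{ex}[Distance on a line]\label{ex:line}
Let $W_{ij}=|X_i-X_j|$ with $X_i=i/n$. For $r\ge2$,
\[
(576r^3)^{-1}-o(1)\le\tau_r\le\lfloor r/2\rfloor^{-3}+o(1).
\]
For the upper bound, cut $[0,1]$ into $m=\lfloor r/2\rfloor$ equal intervals and let $a_i$ be the index of the interval containing $X_i$. The matrix $L_{ij}=(X_j-X_i)\,\mathrm{sign}(a_j-a_i)$ is the sum over $a\le m$ of
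\[
L^a_{ij}=\mathbf 1\{a_i=a\}X_j\,\mathrm{sign}(a_j-a)+\mathbf 1\{a_j=a\}X_i\,\mathrm{sign}(a_i-a),\qquad L^a\in\cR_2 .
\]
The residual $W-L$ vanishes between intervals and is at most $1/m$ within them. For the lower bound, note that $\iint|x-y|f(x)g(y)\,dx\,dy=-2\int FG$ for mean-zero $f,g$ with primitives $F,G$ vanishing at $0$. On the span of $2r$ disjoint Haar functions of width $1/(2r)$, this form equals $-I/(24r^2)$. Thus $\sigma_{2r}(W)/n\ge1/(24r^2)-o(1)$, and \eqref{eq:EY} applies.
\end{ex}

Example \ref{ex:line} also shows why we aim at beating chance. Take $m=2$ and $\gamma_n=0$, and obtain $z'$ from $z$ by flipping all signs in the second interval. Then $(z,\Theta_0=-2\delta_nZL^1Z)$ and $(z',\Theta_0=2\delta_nZL^2Z)$ give the same $\Gamma$. With two unrestricted factors, consistent classification is impossible however large $d\delta_n^2$ is.

\section{Conclusion}\label{sec:concl}

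We have located the threshold for finding two latent communities in the homophily coefficient when the fixed effects have low rank. It is given by a weighted low-rank approximation problem for the covariate matrix, and it is attained in polynomial time. The results concern the critical scaling of the slopes and diverging degrees. They leave open the optimal accuracy above the threshold, the threshold at bounded degree, and the case of more than two communities.

\appendix
\bigskip
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Constants}

The constants are fixed in the following order: $C_\lambda$ and $C_1$; a truncation level $R$; the tolerance $\eta$, which determines $J$; the mesh $h$; the clipping level $R'$; and the tolerance $\eta'$. At each point, $c$, $C$ and the constants in $O(\cdot)$ depend only on $(\epsilon,K,M)$ and on the constants already fixed. Write
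\[
\theta=\sqrt d\,\delta_n,\qquad\Omega=\{e^{\Gamma_{ij}}\},\qquad\Omega_k=\Omega\odot W^{\odot k}.
\]
We use two standard facts. The spectral norm of a nonnegative matrix is monotone in its entries. A symmetric random matrix with independent, centered and uniformly bounded entries above the diagonal, and a bounded diagonal, has norm $O_p(\sqrt n)$.

\subsection{Proof of Proposition \ref{p:pilot}}

Let $\Upsilon=q_1^{-1}m^{(1)}\odot Y-P$. We claim that w.p.a.1
\begin{equation}\label{eq:noise}
|\langle\Upsilon,W\rangle|\le n\sqrt d,\qquad|\langle\Upsilon,A\rangle|\le C\sqrt d\,\|A\|_*+n\|A\|_{\max}\ \text{ for all }A .
\end{equation}
The first bound follows from Chebyshev's inequality. For the second, let $H$ be the off-diagonal part of $\Upsilon/\sqrt{Cd}$, with $C$ so large that $\E H_{ij}^2\le1/(2n)$. Let $S=\{i:\sum_jH_{ij}^2\le1\}$. Lemma \ref{l:bethe} gives $\|H_S\|\le3$ w.p.a.1, and the diagonal of $\Upsilon$ has norm at most one. By Bernstein's inequality, $\Pb(i\notin S)\le e^{-cd}$. The Cauchy--Schwarz inequality then gives $\E\sum_{i\notin S}\sum_j|\Upsilon_{ij}|\le Cnde^{-cd/2}=o(n)$. This proves \eqref{eq:noise}.

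Let $b_0$ be the grid point nearest to $b$, and put $\Gamma^0=\Theta_0+b_0W$. Then $\zeta_n\|\Gamma^0-\Gamma\|_F^2\le Cn$. For a feasible pair $(\Theta,b')$, let
\[
e=\|\Theta+b'W-\Gamma^0\|_F,\qquad t=\|\Theta-[\Theta]_K\|_* .
\]
Since $[\Theta]_K-\Theta_0\in\cR_{2K}$, Assumption \ref{a:basic}.3 gives $n|b'-b_0|\le M(e+t)$. Therefore
\begin{equation}\label{eq:et}
n|b'-b_0|+\|[\Theta]_K-\Theta_0\|_F+\|\Theta-\Theta_0\|_*\le C(e+t).
\end{equation}
By \eqref{eq:noise} and \eqref{eq:et}, we can fix $C_\lambda$ so that $|\langle\Upsilon,\Theta+b'W-\Gamma^0\rangle|\le\lambda_n(e+t)/2+Cn$.

The gradient of $\mathcal L$ at $\Gamma$ is $-\Upsilon$. Its Hessian is diagonal, with entries of order $\zeta_n$ on bounded sets. Expanding $\mathcal L(\Theta+b'W)$ and $\mathcal L(\Gamma^0)$ around $\Gamma$ gives
\begin{equation}\label{eq:basic}
\Phi(\Theta,b')-\mathcal L(\Gamma^0)\ge c\zeta_ne^2-\lambda_ne/2+\lambda_nt/2-Cn .
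\end{equation}
At the pair $(\widetilde\Theta(b_0),b_0)$, optimality and Weyl's inequality bound the left side by
\[
\lambda_n\big(\|\Theta_0\|_*-\|[\widetilde\Theta(b_0)]_K\|_*\big)\le K\lambda_ne .
\]
Hence $e\le Cn/\sqrt d$ at this pair, and the left side of \eqref{eq:basic} is at most $Cn$. By the choice of $\hat b$, it is also at most $Cn$ at $(\widetilde\Theta(\hat b),\hat b)$. There \eqref{eq:basic} gives $e+t\le Cn/\sqrt d$, and \eqref{eq:et} completes the proof. \hfill$\blacksquare$

\medskip
We record two consequences, valid on the event of the proposition. Put $\Delta=\sqrt d(\Theta_0-\widehat\Theta)\in\cR_{2K}$, $\beta=\sqrt d(b-\hat b)$ and $\beta'=\sqrt d\gamma_n$. Then $\|\Delta\|_F\le C_1n$, $|\beta|\le C_1$ and
\begin{equation}\label{eq:E}
E:=\sqrt d(\Gamma-\widehat\Gamma)=\Delta+\beta W+\beta'(ZW+WZ)+\theta ZWZ .
\end{equation}
Next, let $\xi_{ij}=|\Gamma_{ij}-\widehat\Gamma_{ij}|$. For large $n$, clipping affects only entries with $\xi_{ij}\ge1$. So Taylor's theorem gives $|P_{ij}-\widehat P_{ij}|\le C\zeta_n\min(1,\xi_{ij})$, and linearizing $P_{ij}-\widehat P_{ij}$ with slope $p_{ij}=\zeta_n\Omega_{ij}$ or $p_{ij}=\widehat P_{ij}$ leaves an error of at most $C\zeta_n(\zeta_n\xi_{ij}+\xi_{ij}^2)$. Since $\sum\xi_{ij}^2\le Cn^2/d$, both choices satisfy
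\begin{equation}\label{eq:taylor}
\sum_{i,j}\big|\sqrt d(P_{ij}-\widehat P_{ij})-p_{ij}E_{ij}\big|=o(\zeta_nn^2).
\end{equation}

\subsection{Proof of Theorem \ref{t:upper}}

On the event of Proposition \ref{p:pilot}, $\|\widehat P/\zeta_n-\Omega\|_F=o(n)$. Also, $\|m^{(2)}\odot\Omega_k-q_2\Omega_k\|=O_p(\sqrt n)$. By \eqref{eq:cells}, w.p.a.1,
\begin{equation}\label{eq:reg}
\|\Omega_k-\bar\Omega_k\|\le2\eta n,\qquad\|m^{(2)}\odot\Omega_k-q_2\bar\Omega_k\|\le2\eta n,\qquad k=0,1,2 .
\end{equation}
We condition on the three subsample indicators and on $m^{(1)}\odot Y$, and assume that these events hold. All $o(\cdot)$ terms are uniform in the conditioning.

The entries of $A_T$ above the diagonal are now independent. Their means and variances form matrices $G_T$ and $V_T$ with
\[
G_T=d^{-1/2}m^{(2)}\odot T\odot(P-\widehat P),\qquad 0\le V_T\le n^{-1}m^{(2)}\odot\Omega\odot T^{\odot2}\ \text{ entrywise}.
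\]
For any symmetric $T$, the bound on $|P_{ij}-\widehat P_{ij}|$ gives
\begin{equation}\label{eq:G}
\|G_T\|_F\le C\|T\|_{\max},\qquad\max_i\sum_j(G_T)_{ij}^2\le C\zeta_n\|T\|_{\max}^2 .
\end{equation}

Let $z^c$ equal $z$ on cell $c$ and zero elsewhere. Steps 1--4 show that, with probability at least $1-\epsilon/2-o(1)$,
\begin{equation}\label{eq:goal}
z^\top\widetilde\Sigma z=\sum_c(z^c)^\top\widehat\Sigma z^c\ge c_1n
\end{equation}
for a constant $c_1>0$. Since $\widehat\Sigma\succeq I-Q$, this is immediate unless
\begin{equation}\label{eq:orth}
\|(I-Q)z^c\|\le\eta J^{-2}\sqrt n\quad\text{for every cell }c .
\end{equation}
We therefore assume \eqref{eq:orth}. As $Q\iota=0$, it implies $|\iota^\top z^c|\le\eta J^{-2}n$.

\medskip\noindent\textbf{Step 1: only the weak factors compete with the signal.}
Because $Q\widehat\Theta=0$, we have $Q\Delta=\sqrt dQ\Theta_0$. Let $u$ be a unit eigenvector of $\Theta_0$ with eigenvalue $\mu$, where $|\mu|\ge\omega_nn/\sqrt d$. Then $\sqrt d\mu Qu=Q\Delta u$, and so
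\[
\|\sqrt d\,\mu\,Quu^\top Q\|_F\le\frac{\|\Delta\|^2}{\sqrt d|\mu|}\le\frac{C_1^2n}{\omega_n}.
\]
By Assumption \ref{a:weak}, there is thus $\Delta_w\in\cR_r$ with $\|Q\Delta Q-\Delta_w\|_F=o(n)$. Define
\[
L=-\Pi Z\Delta_wZ\Pi,\qquad\Xi=\beta zz^\top+\beta'(z\iota^\top+\iota z^\top)+\theta\iota\iota^\top .
\]
The matrix $L$ is cell-constant, belongs to $\cR_r$, and has $\|L\|_F\le2C_1n$. By \eqref{eq:E}, $ZEZ=Z\Delta Z+W\odot\Xi$.

Let $F$ be cell-constant with entries $O(1/n)$. Then $ZFZ=\sum_{c,c'}F_{cc'}z^c(z^{c'})^\top$. By \eqref{eq:orth}, $|(z^c)^\top(\Delta-Q\Delta Q)z^{c'}|\le2\eta J^{-2}n\|\Delta\|$. Summing over pairs of cells, and using the bound on $\iota^\top z^c$ for $\Xi$, we obtain
\begin{equation}\label{eq:pair}
\langle F,Z\Delta Z\rangle=-\langle F,L\rangle+O(\eta n),\qquad\langle F,\Xi\rangle=\theta\langle F,\iota\iota^\top\rangle+O(\eta n).
\end{equation}

\medskip\noindent\textbf{Step 2: the weights.}
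Apply Lemma \ref{l:trunc} to $L$ to obtain a union of cells $S$. Put
\[
T_0=(\theta W-L)_S,\qquad\lambda=n^{-1}\|\Omega\odot T_0^{\odot2}\| .
\]
Since $P\le\zeta_n\Omega$ entrywise and $L_S\in\cR_r$, we have $\|\Omega\odot(\theta W-L_S)^{\odot2}\|\ge n\rho_n(r)$. The lemma then gives $\lambda\ge\rho_n(r)-C/\sqrt R$. Fix $R$ so that $\lambda\ge1+\epsilon/2$ for large $n$. Then $q_2\lambda\ge1+\epsilon/3$. Note that $R$ does not depend on $\eta$.

The entries of $T_0$ are now bounded by a constant, and Hadamard multiplication by $L_S$ increases spectral norms by at most a constant factor. Define the bounded cell-constant matrices
\[
U_k=(\theta\bar\Omega_{k+1}-L\odot\bar\Omega_k)_S\quad(k=0,1),\qquad U=\theta U_1-L\odot U_0 .
\]
Expanding $T_0$ and $T_0^{\odot2}$ in powers of $W$ and using \eqref{eq:reg}, we find that
\begin{equation}\label{eq:U}
\|m^{(2)}\odot\Omega_k\odot T_0-q_2U_k\|,\quad\|\Omega\odot T_0^{\odot2}-U\|,\quad\|m^{(2)}\odot\Omega\odot T_0^{\odot2}-q_2U\|
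\end{equation}
are all $O(\eta n)$. In particular,
\begin{equation}\label{eq:var}
\|V_{T_0}\|\le q_2\lambda+O(\eta).
\end{equation}

\medskip\noindent\textbf{Step 3: the signal.}
By \eqref{eq:U} and the Perron--Frobenius theorem, the largest eigenvalue of $U$ is $n(\lambda+O(\eta))$, which exceeds $n$ for small $\eta$. A corresponding unit eigenvector $f$ is cell-constant. The eigenvalue equation gives $\max_i|f_i|\le C/\sqrt n$. Let $v=Zf$.

The matrices $Z\Delta Z$ and $\Xi$ have nuclear norm $O(n)$. Hadamard multiplication by $ff^\top$ multiplies spectral norms by at most $C/n$. Applying \eqref{eq:taylor}, \eqref{eq:U} and \eqref{eq:pair} in turn gives
\begin{align}
n\,v^\top G_{T_0}v
&=\langle m^{(2)}\odot\Omega_0\odot T_0\odot ff^\top,Z\Delta Z\rangle+\langle m^{(2)}\odot\Omega_1\odot T_0\odot ff^\top,\Xi\rangle+o(n)\notag\\
&=q_2\langle U_0\odot ff^\top,Z\Delta Z\rangle+q_2\langle U_1\odot ff^\top,\Xi\rangle+O(\eta n)\notag\\
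&=q_2f^\top(\theta U_1-L\odot U_0)f+O(\eta n)=n\big(q_2\lambda+O(\eta)\big).\label{eq:signal}
\end{align}

\medskip\noindent\textbf{Step 4: the spectral estimate.}
The matrix $(q_2\lambda)^{-3/4}T_0$ has the form required of the members of $\mathcal T$, with bounded coefficients. Rounding the coefficients to the grid gives some $T\in\mathcal T$. By \eqref{eq:G}, \eqref{eq:var} and \eqref{eq:signal},
\[
v^\top G_Tv\ge(q_2\lambda)^{1/4}-O(\eta+h),\qquad\|V_T\|\le(q_2\lambda)^{-1/2}+O(\eta+h).
\]
Recall that $q_2\lambda\ge1+\epsilon/3$. For all small $\eta$ and $h$, the conditions of Lemma \ref{l:spec} therefore hold for $A_T$ and $v$, with a constant $C_0=C_0(\epsilon,K,M)$. Fix such an $\eta$, and then such an $h$ that is also small enough for that lemma. The lemma gives $v^\top\widehat\Sigma v\ge c$ with probability at least $1-\epsilon/2-o(1)$. Since $v=\sum_cf_cz^c$, the Cauchy--Schwarz inequality gives $v^\top\widehat\Sigma v\le CJn^{-1}z^\top\widetilde\Sigma z$. This proves \eqref{eq:goal}.

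\medskip\noindent\textbf{Step 5: rounding.}
By construction, $\widetilde\Sigma\succeq0$ and $\tr\widetilde\Sigma\le C$. On the event \eqref{eq:goal}, $z^\top y/n$ is conditionally normal with variance at least $c_1$, and $\E\|y\|^2\le Cn$. With conditional probability at least $1-\epsilon/2$, we thus have $|z^\top y|\ge c_2n$ and $\|y\|^2\le C_2n$ for suitable constants.

Since $|y_i-R'\mathrm{clip}_1(y_i/R')|\le y_i^2/R'$, the choice $R'=2C_2/c_2$ gives $|\E(\hat z^\top z\mid y)|\ge c_2n/(2R')$. Hoeffding's inequality completes the proof, with $c_*=c_2/(4R')$. \hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{t:lower} and Corollary \ref{c:minimax}}

We use the second moment method, in the form used for block models by Banks, Moore, Neeman and Netrapalli (2016). Constants may now depend on $\limsup_n\rho_n^\circ(r)$.

Let $\Omega^\circ_{ij}=\exp(\Theta^\circ_{ij}+bW_{ij})$, and let $L\in\cR_r$ minimize $\|\Omega^\circ\odot(\theta W-L)^{\odot2}\|$. The minimum is $(1+o(1))n\rho_n^\circ(r)$. Testing the matrix against $\iota$ shows that $\|L\|_F\le Cn$. Apply Lemma \ref{l:trunc} with a large constant $R$, and put $L_n=L_S$ and $T=\theta W-L_n$. Then $T$ has bounded entries, and $\|\Omega^\circ\odot T^{\odot2}\|\le(1-2\kappa)n$ for some $\kappa>0$ and all large $n$.

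Under \eqref{eq:lf}, $\Gamma_{ij}=\Theta^\circ_{ij}+bW_{ij}+d^{-1/2}z_iz_jT_{ij}$. Hence $P_{ij}=p_{ij}+z_iz_jp'_{ij}$, where $p$ and $p'$ do not depend on $z$. Uniformly in $i,j$,
\begin{equation}\label{eq:pbar}
p_{ij}=P^\circ_{ij}(1+O(1/d)),\qquad p'_{ij}=(1+o(1))\zeta_n\Omega^\circ_{ij}T_{ij}/\sqrt d .
\end{equation}
Let $\Psi_{ij}=(p'_{ij})^2/\{p_{ij}(1-p_{ij})\}$ for $i\ne j$, and $\Psi_{ii}=0$. Then $\|\Psi\|\le1-\kappa$ and $\|\Psi\|_F\le C$ for large $n$.

Let $\E_0$ refer to independent links with probabilities $p_{ij}$, and let $\ell_z$ be the likelihood ratio of the model given $z$ against this law. With $s=z\odot z'$,
\[
\E_0[\ell_z\ell_{z'}]=\prod_{i<j}(1+s_is_j\Psi_{ij})\le\exp(s^\top\Psi s/2).
\]
If $z$ and $z'$ are independent and uniform, then $s$ is uniform. Lemma \ref{l:mgf}, applied to $(1+\kappa)\Psi$, shows that $\exp(s^\top\Psi s/2)$ has a bounded moment of order $1+\kappa$. By the Cauchy--Schwarz and H\"older inequalities,
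\[
\E\Big(\frac{\check z^\top z}n\Big)^2=\E_0\Big\langle\frac{\check z\check z^\top}n,\E_z\Big[\ell_z\frac{zz^\top}n\Big]\Big\rangle
\le\Big\{\E\Big[\Big(\frac{\iota^\top s}n\Big)^2e^{s^\top\Psi s/2}\Big]\Big\}^{1/2}\to0 .
\]
This proves Theorem \ref{t:lower}. The same bound shows that
\begin{equation}\label{eq:chi}
\E_0(\E_z\ell_z)^2\le C .
\end{equation}

For the corollary, note that \eqref{eq:lf} belongs to $\mathcal P_n(r)$ for large $n$. This settles the case $\rho<1$. Next, every member of $\mathcal P_n(r)$ has $\rho_n(r)=(1+o(1))\rho^\circ_n(r)$. By Weyl's inequality, its $\Theta_0$ has $\mathrm{rank}(\Theta^\circ)$ eigenvalues of order $n$ and at most $r$ other nonzero eigenvalues. If $\rho>1$, Theorem \ref{t:upper} therefore applies to every sequence in $\mathcal P_n(r)$, with the same estimator and the same constant. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:test}}

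Proposition \ref{p:pilot} and \eqref{eq:taylor} hold under both hypotheses. Under $H_0$, \eqref{eq:E} holds with $\beta'=\theta=0$, up to a term with entries $O(d^{-1/4})$. Let $x=\hat z-\Pi_0\hat z$, so that $|x_i|\le2$. For each pair of cells,
\[
\sum_{i\in c,\,j\in c'}x_ix_j(\widehat E-E)_{ij}=o_p(n^2).
\]
Indeed, given the subsample indicators, the first two subsamples and $\hat z$, the sum has variance $O(n^3)$. By \eqref{eq:taylor}, the conditional mean of $\widehat E$ may be replaced by $m^{(3)}\odot E/q_3$. This in turn may be replaced by $E$, because $\|(m^{(3)}/q_3-\iota\iota^\top)\odot W^{\odot k}\|=O_p(\sqrt n)$ for $k=0,1$ and $\|\Delta\|_*=O(n)$. The retained cells have sizes of order $n$, so $\|\Pi_1X(\widehat E-E)X\Pi_1\|=o_p(n)$.

Now $\Pi_1X\Pi_0=0$ and $\Pi_1XZ\Pi_0=\diag(g)\Pi_0$, where $g=\Pi_1(x\odot z)$. Replace $W$ by $\Pi_0W\Pi_0$ in \eqref{eq:E}, apply these identities, and then restore $W$. This gives
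\[
\big\|\Pi_1X\widehat EX\Pi_1-\Pi_1X\Delta X\Pi_1-\theta\diag(g)W\diag(g)\big\|\le C\eta'n+o_p(n).
\]
The second matrix has rank at most $2K$. Under $H_0$, we conclude that $\hat s\le C\eta'+o_p(1)$ along every sequence of parameters. This proves part 1.

For part 2, the cells depend only on $W$, so $\E\|\Pi_0z\|^2=J'$. The discarded cells contain at most $\eta'n$ nodes. Hence $|\iota^\top g-\hat z^\top z|\le2\eta'n+o_p(n)$. For small $\eta'$, Theorem \ref{t:upper} gives $|\iota^\top g|\ge3c_*n/4$ with probability at least $1-\epsilon-o(1)$. As $|g_i|\le2$, the set $S=\{i:|g_i|\ge c_*/4\}$ then has at least $c_*n/4$ elements. By Weyl's inequality and Assumption \ref{a:rich},
\[
\hat s\ge|\theta|(c_*/4)^2\phi(c_*/4)-C\eta'-o_p(1).
\]
Since $1<\rho_n(r)\le C\theta^2$, this exceeds $\sqrt{\eta'}$ when $\eta'$ is small.

For part 3, \eqref{eq:pbar} shows that the law with link probabilities $p_{ij}$ belongs to $H_0$ for large $n$. A test $\varphi$ with property 1 thus has $\E_0\varphi\to0$. By \eqref{eq:chi}, its power is at most $(C\E_0\varphi)^{1/2}$. \hfill$\blacksquare$

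\subsection{Proof of Lemma \ref{l:dist}}

Fix $a>0$ and put $k=4K+1$. Choose $t>0$ so that every ball of radius $2t$ has probability below $a/(4k)$. The distance matrix of $k\ge2$ distinct points is nonsingular (Schoenberg, 1937). By compactness, its least singular value is at least some $c_0>0$ for all $t$-separated points within distance $t$ of the support.

Cover the support by $N$ disjoint cubes of diameter $\min\{t,c_0/(2k)\}$, each of which meets it. Given $S$ with $|S|\ge an$, call a cube heavy if it contains $X_i$ for at least $an/(2N)$ indices $i\in S$. Heavy cubes contain at least $an/2$ of these points. Apply the law of large numbers to the $N$ cubes. For large $n$, the cubes with centers within $t$ of any one center contain fewer than $an/(2k)$ points in total. We can therefore choose, one by one, $k$ heavy cubes with $t$-separated centers.

The $k\times k$ matrix of averages of $W$ between the corresponding subsets of $S$ is within $c_0/2$, in norm, of the distance matrix of the centers. Compressing $W_S$ to the normalized indicators of these subsets gives $\sigma_k(W_S)\ge ac_0n/(4N)$. The case $a=1$ gives Assumption \ref{a:basic}.3. \hfill$\blacksquare$

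\section{Some Technical Lemmas}

The first lemma is a spectral form of the weak regularity lemma of Frieze and Kannan (1999).

\begin{lem}\label{l:cells}
Let $A$ be symmetric with $\|A\|_{\max}\le C$, and let $\eta>0$. One can compute in polynomial time a partition into a number of cells bounded in terms of $(C,\eta)$, such that $\|A-\bar A\|\le\eta n$ for this partition and all its refinements.
\end{lem}

\noindent\textbf{Proof.} At most $16C^2/\eta^2$ eigenvalues of $A$ have modulus above $\eta n/4$. By the eigenvalue equation, their unit eigenvectors have entries at most $4C/(\eta\sqrt n)$ in modulus. Round these entries to multiples of $t/\sqrt n$, and let the cells be the joint level sets. For small $t=t(C,\eta)$, the rounded spectral sum is a cell-constant matrix $A'$ with $\|A-A'\|\le\eta n/2$. Since $\bar A-A'=\Pi(A-A')\Pi$, the result follows. \hfill$\blacksquare$

\begin{lem}\label{l:trunc}
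Let $L\in\cR_r$ with $r\le K$ and $\|L\|_F\le Cn$, and let $R\ge1$. There is a set $S$, which is a union of cells if $L$ is cell-constant, with the following properties.
\begin{enumerate}
\item $L_S\in\cR_r$, $\|L_S\|_{\max}\le KCR$, and $\|L_S\odot A\|\le KCR\|A\|$ for all $A$.
\item If $A$ and $B$ have entries bounded by $C'$, then
\[
\big\|B\odot(A-L_S)^{\odot2}-\big(B\odot(A-L)^{\odot2}\big)_S\big\|\le(C')^3n\sqrt{2K/R}.
\]
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} Write $L=\sum_k\mu_ku_ku_k^\top$ with orthonormal $u_k$ and $\mu_k\ne0$. Let $S=\{i:\sum_ku_{ki}^2\le R/n\}$, and let $D_k$ be the diagonal matrix of the restriction of $u_k$ to $S$. Part 1 follows from $L_S\odot A=\sum_k\mu_kD_kAD_k$. The two matrices in part 2 agree on $S\times S$. They differ by at most $(C')^3$ on the other entries, of which there are at most $2Kn^2/R$. \hfill$\blacksquare$

\medskip
In the next three lemmas, $H$ is a symmetric matrix with zero diagonal whose entries above the diagonal are independent and centered. Put $V=\{\E H_{ij}^2\}$, $D_i=\sum_jH_{ij}^2$ and $D=\diag(D_1,\dots,D_n)$. We assume that, for a constant $C_0\ge2$,
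\begin{equation}\label{eq:H}
|H_{ij}|\le\nu:=C_0/\sqrt d\to0,\qquad V_{ij}\le C_0/n,\qquad\|V\|\le\varrho:=1-1/C_0 .
\end{equation}
Constants depend only on $C_0$. The rows of $V$ have length at most $C_0/\sqrt n$, so
\begin{equation}\label{eq:Vk}
(V^k)_{ij}\le C\varrho^k/n\quad\text{for all }k\ge1 .
\end{equation}

\begin{lem}\label{l:bethe}
Under \eqref{eq:H}, w.p.a.1, $\pm H\preceq I+(1+2\nu)D$.
\end{lem}

\noindent\textbf{Proof.} Let $\mathcal B$ be the non-backtracking matrix. It is indexed by ordered pairs of distinct nodes, with $\mathcal B_{(i,j),(j',k)}=H_{jk}\mathbf 1\{j'=j,\,k\ne i\}$. We first show that its spectral radius is below one w.p.a.1.

Let $\ell=\lceil3\log n/\log(1/\varrho)\rceil$. Expanding the square gives
\[
\E\|\mathcal B^\ell\|_F^2\le n\sum\Big|\E\prod_{t=1}^{2\ell}H_{i_{t-1}i_t}\Big| .
\]
The sum runs over closed walks $(i_0,\dots,i_{2\ell})$ that use each of their edges at least twice and do not backtrack, except possibly at time $\ell$. Suppose that the graph of such a walk has $e$ edges and $e+1-g$ vertices, and put $x=2\ell-2e\ge0$.

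Call $i_0$, $i_\ell$ and the vertices of degree at least three special. Only $i_0$ and $i_\ell$ can have degree one, and $\sum(\mathrm{degree}-2)=2g-2$. So there are $s\le2g+2$ special vertices. They cut the graph into $p=s+g-1\le3g+1$ segments, which are paths or loops without special interior vertices. A walk that enters a segment must run through it. Each segment is traversed at least twice, so there are at most $2p+x$ traversals in all.

Up to the labels of its vertices, the walk is determined by $s$, the endpoints and lengths of the segments, and the sequence of oriented segments. Note that $s$ and $2p+1$ are at most $3\ell$. For given $(g,e)$ and $s$, the number of possibilities is at most $s^{2p}\ell^p(2p+1)^{2p+x}$. Summing over $s$ gives at most $(3\ell)^{15g+6}(6g+3)^x$.

The expectation for one walk is at most $\nu^x$ times the product of $V$ over its edges. By \eqref{eq:Vk}, the sum of this product over all labels is at most $n^s(C/n)^p\varrho^e\le n^{1-g}C^{3g+1}\varrho^{\ell-x/2}$. Therefore
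\[
\E\|\mathcal B^\ell\|_F^2\le n^2\varrho^\ell\sum_{g\ge0}\sum_{x=0}^{2\ell}n^{-g}(C\ell)^{15g+6}\Big(\frac{(6g+3)\nu}{\sqrt\varrho}\Big)^x .
\]
The last factor is at most one unless $6g+3>\sqrt\varrho/\nu$, a bound that tends to infinity. In that case it is at most $(6g+3)^{2\ell}\le n^{g/2}$, because $\ell=O(\log n)$. The whole expression is thus $O(\ell^7/n)$. Hence $\|\mathcal B^\ell\|_F<1$ w.p.a.1, which bounds the spectral radius.

For $u\in[-1,1]$, write $a_{ij}=uH_{ij}$ and define the symmetric matrix $\mathcal H(u)$ by
\[
(\mathcal H(u)y)_j=y_j-\sum_{k\ne j}a_{jk}\varphi_{jk},\qquad\varphi_{jk}=\frac{y_k-a_{jk}y_j}{1-a_{jk}^2}.
\]
We have the identity $y_j=\varphi_{ij}+a_{ij}\varphi_{ji}$. So $\mathcal H(u)y=0$ implies $\varphi_{ij}=\sum_{k\ne i,j}a_{jk}\varphi_{jk}$, that is, $\varphi=u\mathcal B\varphi$. This forces $\varphi=0$ and $y=0$. Thus $\mathcal H(u)$ is never singular. Since $\mathcal H(0)=I$, continuity gives $\mathcal H(\pm1)\succ0$.

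Finally, $\mathcal H(\pm1)-(I+D\mp H)$ has absolute row sums $\sum_j|H_{ij}|^3/(1-|H_{ij}|)\le2\nu D_i$. It is therefore at most $2\nu D$ in the semidefinite order. \hfill$\blacksquare$

\begin{lem}\label{l:path}
Let \eqref{eq:H} hold, and let $a$ be nonrandom with $\|a\|\le C$. There is a random vector $w$ such that
\begin{enumerate}
\item $\E\,w^\top(I+D)w\le C$;
\item $\E(u^\top(w-a))^2\le C\|u\|^2/n$ for every nonrandom $u$;
\item $\E\|(I+D)^{-1/2}\{(I+D-H)w-a\}\|^2\le C(\nu^2+1/n)$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} Let $w_i$ be the sum of $H_{i_0i_1}\cdots H_{i_{k-1}i_k}a_{i_k}$ over all self-avoiding paths with $i_0=i$ and $k\ge0$. Products over distinct edge sets are orthogonal. So any part of this sum has second moment at most $\psi_i$, where $\psi=\sum_{k\ge0}V^ka^{\odot2}$. By \eqref{eq:Vk}, $\iota^\top V\psi\le\iota^\top\psi\le C$.

In $u^\top(w-a)$, each edge set occurs twice, once for each direction of the path. Its second moment is thus at most $2\sum_{i,j}u_i^2a_j^2\sum_{k\ge1}(V^k)_{ij}$. This gives part 2.

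Let $w_j^{(i)}$ be the part of $w_j$ from paths that avoid $i$. Let $R_{ji}$ be the part from paths that reach $i$ at the second step or later. Then
\begin{equation}\label{eq:cav}
w_i=a_i+\sum_{j\ne i}H_{ij}w_j^{(i)},\qquad w_j=w_j^{(i)}+H_{ij}w_i^{(j)}+R_{ji}.
\end{equation}
The $w_j^{(i)}$ are independent of row $i$ of $H$. Hence $\E[D_i(w_i-a_i)^2]\le(C_0+\nu^2)(V\psi)_i$, and part 1 follows.

Next, \eqref{eq:cav} gives
\[
\{(I+D-H)w-a\}_i=\sum_{j\ne i}H_{ij}^2\big(H_{ij}w_j^{(i)}+R_{ij}\big)-\sum_{j\ne i}H_{ij}R_{ji}.
\]
The square of the first sum is at most $D_i\sum_jH_{ij}^2(H_{ij}w_j^{(i)}+R_{ij})^2$. Neither $w_j^{(i)}$ nor $R_{ij}$ involves $H_{ij}$, and $\E R_{ij}^2\le\sum_{k\ge2}(V^k)_{ij}\psi_j\le C\psi_j/n$. After division by $1+D_i$, this square has expectation at most $C(\nu^2+1/n)(V\psi)_i$.

Each term of the second sum is a product over distinct edges. They form a cycle through $i$ of length at least three, together with a path from $i$. Each such edge set occurs twice, once for each orientation of the cycle. The second moment of this sum is thus at most $2\sum_{k\ge3}(V^k)_{ii}\psi_i\le C\psi_i/n$. Summing over $i$ proves part 3. \hfill$\blacksquare$

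\begin{lem}\label{l:spec}
Let $A=G+H$, where $H$ satisfies \eqref{eq:H} and $G$ is nonrandom and symmetric, with $\|G\|_F\le C_0$ and $\max_i\sum_jG_{ij}^2\to0$. Let $v$ be a nonrandom unit vector with $v^\top Gv\ge1+1/C_0$. If $h$ is small enough in terms of $C_0$, there is a nonrandom $x\in h\mathbb Z\cap[1,1/h]$ such that, for each $\alpha\in(0,1)$, with probability at least $1-\alpha-o(1)$,
\[
\tr\Sigma(A/x)\le C\quad\text{and}\quad v^\top\Sigma(A/x)v\ge c\alpha^3 .
\]
\end{lem}

\noindent\textbf{Proof.} We first choose $x$. Put $\kappa=1/C_0$. The eigenvalues of $G$ in $[1+\kappa/2,C_0]$ carry at least $\kappa^2/2$ of the squared length of $v$, and at most $C_0^2$ eigenvalues exceed one. So some eigenvalue $\mu\ge1+\kappa/2$ carries at least $p=\kappa^4/2$.

Let $s_j=(\kappa/4)(p/100)^j$. For some $0\le j\le C_0^2$, no eigenvalue has distance from $\mu$ in $(s_{j+1},s_j]$. Put $s=s_{j+1}$, which is bounded below in terms of $C_0$, and take a grid point $x\in[\mu-3s,\mu-2s]$. The eigenvalues within $s$ of $\mu$ exceed $x$ by at least $s$. All others are at distance at least $50s/p$ from $x$. Hence
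\[
\|(G-xI)^{-1}\|\le1/s,\qquad v^\top(G-xI)^{-1}v\ge\frac p{3s}-\frac p{50s}\ge1 .
\]
Replace $(A,G,H)$ by $(A,G,H)/x$. Since $1\le x\le C_0$, this preserves \eqref{eq:H}, and the vector $a=(G-I)^{-1}v$ now satisfies $\|a\|\le C$ and $a^\top v\ge1$.

Let $\widehat D$ and $N$ be as in \eqref{eq:Sigma}. Then $\widehat D_{ii}-D_i=\sum_jG_{ij}^2+2\sum_jG_{ij}H_{ij}$, so
\[
\E\|\widehat D-D\|_F^2\le\Big(\max_i\sum_jG_{ij}^2+4C_0/n\Big)\|G\|_F^2\to0 .
\]
Put $F=NAN-I$ and $F_1=(F-d^{-1/4}I)_+$, so that $\Sigma(A)=NF_1^2N$. By Lemma \ref{l:bethe}, w.p.a.1,
\[
F-d^{-1/4}I\preceq N\big\{G+(1+d^{-1/4})(D-\widehat D)\big\}N .
\]
Monotonicity of eigenvalues gives $\|F_1\|_F\le C_0+o_p(1)$. This bounds the trace.

Take $w$ from Lemma \ref{l:path} and put $y=N^{-1}w$. By part 1 of that lemma, $\|y\|^2\le C/\alpha$ with probability at least $1-\alpha-o(1)$. Part 2, applied to $v$ and to the rows of $G$, gives $v^\top w=v^\top a+o_p(1)$ and $\|G(w-a)\|=o_p(1)$. By part 3, in Euclidean norm,
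\[
Fy=N(A-I-\widehat D)w=N(Ga-a)+o_p(1)=Nv+o_p(1).
\]
It follows that $y^\top F_1y\ge y^\top Fy-d^{-1/4}\|y\|^2\ge1-o_p(1)$. On the range of $F_1$, the eigenvalues of $F$ exceed those of $F_1$. Using this and the Cauchy--Schwarz inequality twice,
\[
\|F_1Nv\|+o_p(1)=\|F_1Fy\|\ge\|F_1^2y\|\ge\frac{(y^\top F_1y)^2}{\|y\|^3}.
\]
Since $v^\top\Sigma(A)v=\|F_1Nv\|^2$, the result follows. \hfill$\blacksquare$

\begin{lem}\label{l:mgf}
Let $\Psi$ be symmetric with zero diagonal, $\|\Psi\|\le1-\kappa$ and $\|\Psi\|_F\le C$, where $\kappa\in(0,1)$. If $s$ is uniform on $\{-1,1\}^n$, then $\E\exp(s^\top\Psi s/2)$ is bounded in terms of $(\kappa,C)$.
\end{lem}

\noindent\textbf{Proof.} Write $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ keeps the eigenvalues of modulus above a small constant $t$. Then $\Psi_1$ has rank at most $C^2/t^2$, and $\tr\Psi_2=-\tr\Psi_1$ is bounded. Apply H\"older's inequality with exponents $p=1+\kappa$ and $p'=p/\kappa$.

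Let $g$ be a standard normal vector. Gaussian linearization and $\cosh u\le e^{u^2/2}$ give
\[
\E e^{ps^\top\Psi_1s/2}\le\E e^{\sqrt p\,g^\top(\Psi_1)_+^{1/2}s}\le\det(I-p(\Psi_1)_+)^{-1/2}.
\]
This is bounded because $p\|\Psi_1\|\le1-\kappa^2$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for an absolute constant $c>0$,
\[
\Pb(|s^\top\Psi_2s-\tr\Psi_2|>u)\le2\exp\big\{-c\min(u^2/\|\Psi_2\|_F^2,\ u/\|\Psi_2\|)\big\}.
\]
With $t=c/p'$, integrating this bound shows that $\E e^{p's^\top\Psi_2s/2}$ is bounded. \hfill$\blacksquare$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T., M. Weidner, and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
\item Banks, J., C. Moore, J. Neeman, and P. Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}.
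\item Benaych-Georges, F., C. Bordenave, and A. Knowles (2020). Spectral radii of sparse random matrices. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 56.
\item Chernozhukov, V., C. Hansen, Y. Liao, and Y. Zhu (2018). Inference for heterogeneous effects using low-rank estimations. arXiv:1812.08089.
\item De, D. and D. Kunisky (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
\item Decelle, A., F. Krzakala, C. Moore, and L. Zdeborov\'a (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Physical Review E} 84.
\item Dong, D. and T. McKenzie (2026). Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802.
\item Fan, Z. and A. Montanari (2017). How well do local algorithms solve semidefinite programs? \emph{STOC}.
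\item Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.
\item Graham, B. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85.
\item Guionnet, A., J. Ko, F. Krzakala, and L. Zdeborov\'a (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.
\item Heimlicher, S., M. Lelarge, and L. Massouli\'e (2012). Community detection in the labelled stochastic block model. arXiv:1209.2910.
\item Ma, S., L. Su, and Y. Zhang (2020). Detecting latent communities in network formation models. arXiv:2005.03226.
\item Ma, Z., Z. Ma, and H. Yuan (2020). Universal latent space model fitting for large networks with edge covariates. \emph{Journal of Machine Learning Research} 21.
\item Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.
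\item Mergny, P., J. Ko, and F. Krzakala (2024). Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.
\item Mohanty, S., P. Raghavendra, and D. X. Wu (2024). Robust recovery for stochastic block models, simplified and generalized. arXiv:2402.13921.
\item Moitra, A., W. Perry, and A. Wein (2016). How robust are reconstruction thresholds for community detection? \emph{STOC}.
\item Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83.
\item Mossel, E., J. Neeman, and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields} 162.
\item Mossel, E., J. Neeman, and A. Sly (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} 38.
\item Pak, A., J. Ko, and F. Krzakala (2023). Optimal algorithms for the inhomogeneous spiked Wigner model. arXiv:2302.06665.
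\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.
\item Saade, A., F. Krzakala, and L. Zdeborov\'a (2014). Spectral clustering of graphs with the Bethe Hessian. \emph{NIPS}.
\item Schoenberg, I. J. (1937). On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. \emph{Annals of Mathematics} 38.
\item Stephan, L. and L. Massouli\'e (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
\item Stephan, L. and Y. Zhu (2024). Community detection with the Bethe-Hessian. arXiv:2411.02835.
\item Watanabe, Y. and K. Fukumizu (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. \emph{NIPS}.
\item Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
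\end{list}

\end{document}
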